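# Predictability Minimization Compresses but Does Not Factorize

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study predictability minimization, the adversarial learning principle in which each unit of a code maximizes the squared error with which it is predicted from the other units. Schmidhuber (1992) conjectured that this objective is maximized by a factorial code, that is, a lossless code with independent bits, whenever the data admit one. We disprove the conjecture. It holds for sources of two bits, fails for three, and remains false under a hard constraint of either independence or invertibility. We then determine what the objective rewards. For every finite source, its maximum is one quarter of the optimal lossless compression length, up to a universal additive constant. Every maximizer is nearly lossless, but its total correlation grows at least linearly with the fluctuations of the information content of the source. Finally, we show that among symmetric Bregman losses exactly one, up to scale, makes the conjecture true: the relative entropy.

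## 1 Introduction

A long-standing aim of unsupervised learning is to describe data by features that lose no information and are statistically independent. Such descriptions are called factorial codes (Barlow et al., 1989). One of the first neural methods for finding them, and an early instance of adversarial training, is *predictability minimization* (Schmidhuber, 1992). Each unit of the code is paired with a predictor that sees the remaining units. The predictors minimize their squared errors, and the encoder maximizes the same errors. The justification of the method rests on the following question.

<p align="center"><em>If the data have a factorial code, is it the least predictable code?</em></p>

More precisely, let $Y=(Y_1,\dots,Y_m)\in[0,1]^m$ be a function of a data point $X$. The best prediction of $Y_i$ is its conditional expectation $\hat Y_i$ given the other units, so the encoder maximizes the total variance of the residuals $Y_i-\hat Y_i$. Large residuals call for binary units. A binary unit of given variance has the largest residual when it is independent of the others. Discarding information appears to waste variance. This suggests a positive answer, and Schmidhuber conjectured one. His paper reports a justification in special cases and leaves the general case open. We know of no later proof or counterexample.

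**Contributions.** We show that the answer is negative. The maximizers are indeed binary, apart from constant units (Proposition 1). However, they need not be factorial once the source has three independent bits, and three is the smallest such number (Proposition 2). The conjecture allows an additional penalty on dependence, and we give a single source on which it fails for every weight of that penalty (Proposition 3).

Our main result, Proposition 4, solves the underlying optimization problem up to an additive constant, for every finite source. If $J$ is the position of $X$ when the patterns are listed by decreasing probability, then the optimal value $V^*$ satisfies
$$E\log_2 J\;\le\;4V^*\;\le\;E\log_2 J+9 .$$
Proposition 5 shows that all maximizers are nearly lossless, and bounds their redundancy from below. For $n$ independent bits with a fixed bias, every maximizer has total correlation $\Omega(\sqrt n)$, although the input has none. Proposition 6 identifies the only symmetric Bregman loss for which the conjecture is true.

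**Related Work.** The conjecture is stated in Schmidhuber (1992), which refers to Schmidhuber (1991) for the special cases. Schmidhuber et al. (1996) apply the method to images. Its relation to generative adversarial networks is discussed by Goodfellow et al. (2014) and Schmidhuber (2020). Later adversarial methods for learning independent features compare the joint law of the code with the product of its marginals (Brakel and Bengio, 2017; Kim and Mnih, 2018).

The quantity $E\lfloor\log_2J\rfloor$ is the least expected length of a one-to-one binary code. It is compared with the entropy by Wyner (1972), Alon and Orlitsky (1994), and Szpankowski and Verdú (2011). The code that gives our lower bound is the order permutation, which Painsky et al. (2017) study as a way to reduce total correlation. Its analysis uses the count of hypercube edges by digit sums (Harper, 1964; Hart, 1976). Our upper bound sharpens an entropy bound that follows from the inequality of Han (1978). We also use two standard devices from information theory: grouping outcomes by their probability, and simulating one source from another by greedy packing (Vembu and Verdú, 1995; Han, 2003).

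**Organization.** Section 2 fixes notation and Section 3 states the conjecture. Section 4 contains the counterexamples. Section 5 determines the optimal value, Section 6 describes the maximizers, and Section 7 treats other losses. Proofs are collected in the appendices.

## 2 Preliminaries

We write $\log$ for the logarithm to base 2 and $\ln$ for the natural logarithm.

**Sources and codes.** A *source* is a random variable $X$ with values in a finite set $\mathbb X$ of patterns, each of positive probability. Its law is $P_X$. A *code* with $m$ units is a random vector $Y=f(X)$, where $f:\mathbb X\to[0,1]^m$. The values of $Y$ are its *words*. The code is *invertible* if $f$ is injective, *binary* if all units take values in $\{0,1\}$, and *quasi-binary* if every unit is binary or constant. We write $Y_{-i}$ for $Y$ without its $i$th unit. Constant units affect none of the quantities below, so we add or remove them freely.

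**Entropy and dependence.** Entropy $H$ and mutual information $I$ are measured in bits, and $h$ is the binary entropy function. The total correlation (Watanabe, 1960) and the dual total correlation (Han, 1978) are
$$\mathrm{TC}(Y)=\sum_iH(Y_i)-H(Y),\qquad \mathrm{DTC}(Y)=H(Y)-\sum_iH(Y_i\mid Y_{-i}).$$
Both are non-negative, and each vanishes exactly when the units are independent. We also use
$$g(q)=h(q)-4q(1-q).$$
This function is zero at $0$, $1/2$ and $1$, and positive elsewhere on $[0,1]$ (see Lemma 2).

**Rank and spread.** List the patterns by decreasing probability, breaking ties arbitrarily. The *rank* $J\in\{1,\dots,|\mathbb X|\}$ is the position of $X$ in the list. The *information content* is $\imath=\log(1/P_X(X))$. It satisfies $\log J\le\imath$ and $E\imath=H(X)$. We set
$$D=E|\imath-H(X)|,\qquad \Lambda=\log(D+2)+5,$$
and call $D$ the *spread* of the source.

## 3 Problem Formulation

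For a code $Y$, let $\hat Y_i=E(Y_i\mid Y_{-i})$ and define
$$V(Y)=\sum_iE(Y_i-\hat Y_i)^2,\qquad R(Y)=\sum_i\operatorname{Var}(\hat Y_i),\qquad T_\gamma(Y)=V(Y)-\gamma R(Y),$$
where $\gamma\ge0$. Up to a common normalization, $V$ and $R$ are the terms denoted by $V_C$ and $H$ in Schmidhuber (1992). The plain minimax game is the case $\gamma=0$. Conditional expectation is an orthogonal projection, so
$$V(Y)+R(Y)=\sum_i\operatorname{Var}(Y_i).\tag{1}$$
Schmidhuber has credited this form of the objective to Dayan, Zemel and Pouget.

**Definition 1 (Factorial code).** A code is *factorial* if it is quasi-binary and invertible, and its units are independent. Its *biases* are the numbers $p_i=\min\{EY_i,1-EY_i\}$, taken over the non-constant units.

All factorial codes of a given source have the same biases (Lemma 1). They therefore share the value $T_\gamma=\sum_ip_i(1-p_i)$.

**Problem 1 (Schmidhuber, 1992).** Suppose that $X$ has a factorial code with $m$ units. Is $T_\gamma$ maximized, over all real-valued codes with $m$ units, by a factorial code?

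The conjecture is that it is, even for $\gamma=0$.

**Reduction to the hypercube.** One part of the intuition behind the conjecture is correct.

**Proposition 1.** *For every source and every $m$, the maximum of $V$ is attained, and every maximizer is quasi-binary.*

*Proof.* See Appendix B.1.

Let $\eta(a,b)=ab/(a+b)$, with $\eta(0,0)=0$. For a binary code with law $P$,
$$V(Y)=\sum_{\{u,w\}}\eta\big(P(u),P(w)\big),\tag{2}$$
where the sum runs over the edges of the hypercube $\{0,1\}^m$. For such a code we also have $H(Y_i\mid Y_{-i})=Eh(\hat Y_i)$ and $V(Y)=\sum_iE\hat Y_i(1-\hat Y_i)$. Hence
$$H(X)-4V(Y)=H(X\mid Y)+\mathrm{DTC}(Y)+\sum_iE\,g(\hat Y_i).\tag{3}$$

The first two terms on the right penalize information loss and dependence, as intended. The third penalizes bias. It vanishes for independent fair bits, so the conjecture holds for sources made of such bits. For other sources, the encoder may profit from accepting some loss or dependence in exchange for less bias.

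## 4 Codes that beat factorial codes

We begin with the smallest sources on which this exchange is profitable.

**Proposition 2.** *Let $\gamma\ge0$.*

*(a) If a source has a factorial code with at most two non-constant units, then that code maximizes $T_\gamma$ over codes with any number of units.*

*(b) Let $X=(B_1,B_2,B_3)$ consist of independent bits with means $1/10$, $1/10$ and $\varepsilon$, where $0<\varepsilon\le 1/(40(1+\gamma))$. Then the code*
$$Y=(B_1\vee B_3,\;B_2\vee B_3,\;0)$$
*has a strictly larger value of $T_\gamma$ than every factorial code.*

*Proof.* See Appendix B.2.

In (b), the rare bit earns about $\varepsilon$ when it has a unit of its own. It earns about $1.44\,\varepsilon$ when it is used to switch on the other two units. The resulting dependence costs only $O(\varepsilon^2)$.

This source depends on $\gamma$, so one might hope to recover the conjecture by choosing $\gamma$ large enough for the data at hand. That is not possible either.

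**Proposition 3.** *There is a source of finitely many independent bits, and a binary code $Y$ with no more units than the source has bits, such that the units of $Y$ are exactly independent and, for every $\gamma\ge0$, the value $T_\gamma(Y)$ exceeds that of every factorial code.*

*Proof.* See Appendix B.3.

Both counterexamples discard information. The next section gives invertible ones.

## 5 Least predictable codes

Assume that $m\ge\log|\mathbb X|$, which holds whenever a factorial code with $m$ units exists. Let $V^*$ be the maximum of $V$. The *rank code* $Y^{\mathrm{rk}}$ is the binary expansion of $J-1$. It is invertible, and it is optimal up to a constant that depends on neither the source nor $m$.

**Proposition 4.** *For every source,*
$$H(X)-\Lambda\;\le\;E\log J\;\le\;4V(Y^{\mathrm{rk}})\;\le\;4V^*\;\le\;E\log J+9 .$$
*Moreover, $4R(Y^{\mathrm{rk}})\le 2D+\Lambda+2$.*

*Proof.* See Appendix B.4.

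Some additive constant is necessary. For $n$ fair bits, $4V^*=n$ and $E\log J=n-\log e+o(1)$.

The last inequality in the chain is the main step. Identity (3) gives only $4V^*\le H(X)$, and $H(X)-E\log J$ can be arbitrarily large. To close this gap, we reveal a noisy copy of the information content of the code word to all predictors. This lowers the entropy of the word to at most $E\log J+O(1)$. With suitable noise, the $i$th predictor learns at most $Eg(\hat Y_i)$ bits from the hint, which is the slack available in (3).

**Example.** Let $X$ consist of $n$ independent bits with a fixed mean $p\in(0,1/2)$. If $K$ is the number of ones, then
$$D=\log\frac{1-p}{p}\cdot E|K-np|=\Theta(\sqrt n).\tag{4}$$
Szpankowski and Verdú (2011) show that $E\lfloor\log J\rfloor=nh(p)-\frac12\log n+O(1)$ for this source. Hence
$$V^*=\frac n4\,h(p)-\frac18\log n+O(1),$$
whereas factorial codes attain $np(1-p)$. The ratio tends to $h(p)/(4p(1-p))$, which exceeds one and is unbounded as $p\to0$.

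Proposition 4 also gives
$$T_\gamma(Y^{\mathrm{rk}})-np(1-p)\;\ge\;\frac n4\,g(p)-O\big((1+\gamma)\sqrt n\big).$$
For every fixed $\gamma$, an invertible code therefore beats all factorial codes once $n$ is large. In particular, adding a reconstruction penalty that vanishes on invertible codes cannot restore the conjecture.

## 6 Bounding the redundancy

The maximizers could still be approximately factorial. The next result shows that they are close to independent in the sense of dual total correlation, but far from it in the sense of total correlation. The latter is the redundancy that factorial codes were introduced to remove.

**Proposition 5.** *Let $Y$ be a binary code and let $\delta=H(X)-4V(Y)$. Then*
$$D\le16\,\mathrm{TC}(Y)+14\,\delta+4.\tag{5}$$
*If $m\ge\log|\mathbb X|$, then every maximizer $Y$ of $V$ satisfies*
$$H(X\mid Y)+\mathrm{DTC}(Y)\le\log(D+2)+5,\qquad \mathrm{TC}(Y)\ge\frac D{16}-\log(D+2)-5 .$$

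*Proof.* See Appendix B.5.

The two bounds are compatible because a mixture of a few product laws can have small dual total correlation and large total correlation. Austin (2020) studies this phenomenon in general.

It follows that the conjecture can hold at $\gamma=0$ only if the total bias of the source, measured by $g$, is below a universal constant.

**Corollary 1.** *If a source has a factorial code whose biases satisfy $G:=\sum_ig(p_i)\ge13$, then the rank code has a strictly larger value of $V$ than every factorial code.*

*Proof.* A factorial code has $\mathrm{TC}=0$ and $\delta=G$, so (5) gives $D\le14G+4$. Hence $\Lambda\le\log(14G+6)+5<G$ for $G\ge13$. By Proposition 4, $4V(Y^{\mathrm{rk}})>H(X)-G$. ∎

**Example.** For $n$ independent bits with a fixed mean $p\in(0,1/2)$, every maximizer loses at most $\frac12\log n+O(1)$ bits and has total correlation $\Omega(\sqrt n)$. For sparse data the relative effect is stronger. If $p=1/n$, then $H(X)\sim\log n$, and the first equality in (4) gives $D\sim(2/e)\log n$. Every maximizer then satisfies
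$$\mathrm{TC}(Y)\ge\Big(\frac1{8e}-o(1)\Big)H(X).$$
Optimizing the objective thus turns a factorial input into a code whose redundancy is at least a constant fraction of its entropy.

## 7 Changing the loss

The conditional expectation is the best predictor under every Bregman loss (Banerjee et al., 2005), so any of these losses could replace the squared error. Let $\varphi:[0,1]\to\mathbb R$ be continuous and strictly concave, with $\varphi(0)=0$ and $\varphi(q)=\varphi(1-q)$. Define
$$V_\varphi(Y)=\sum_iE\big(\varphi(\hat Y_i)-\varphi(Y_i)\big).$$
For $\varphi$ differentiable on $(0,1)$, this is the total risk of the best predictors under the loss
$$\ell(y,z)=\varphi(z)+\varphi'(z)(y-z)-\varphi(y).$$
The choice $\varphi(q)=q(1-q)$ gives $V$. The choice $\varphi=h$ gives the relative entropy between Bernoulli laws with means $y$ and $z$.

**Proposition 6.** *Let $\gamma\ge0$.*

*(a) Suppose that $\varphi$ is a positive multiple of $h$. For every source that has a factorial code with $m$ units, the maximizers of $V_\varphi-\gamma R$ over codes with $m$ units are exactly the factorial codes.*

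*(b) For every other $\varphi$, there are an $m$ and a source of $m$ independent non-constant bits for which no factorial code maximizes $V_\varphi-\gamma R$ over codes with $m$ units.*

*Proof.* See Appendix B.6.

For binary codes, part (a) is the equality case of Han's inequality. For real-valued units, it matters that the loss is the relative entropy and not the cross-entropy, which constant units equal to $1/2$ would maximize.

## 8 Discussion

Under the squared error, predictability minimization is a compression objective. Its optimal value is fixed, up to an additive constant, by the length of the best one-to-one code, whether or not a factorial code exists. Its maximizers have large total correlation whenever the information content of the source fluctuates strongly. Replacing the squared error by the relative entropy removes the problem, and no other symmetric Bregman loss does.

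Like the conjecture, our results concern global optima against ideal predictors. They do not describe gradient training with restricted networks, where limited capacity may favor simpler codes. We have not optimized the constants, and we do not know the complexity of computing $V^*$ exactly.

## Appendix A. Elementary results

### A.1 The edge weight

On $[0,\infty)^2$, the function $\eta$ is symmetric, concave and homogeneous of degree one. It is non-decreasing in each argument, and strictly increasing when the other argument is positive. It satisfies
$$\tfrac12\min(a,b)\le\eta(a,b)\le\min(a,b).$$
Concavity and homogeneity give
$$\eta(a+a',b+b')\ge\eta(a,b)+\eta(a',b'),\qquad \eta(a+a',b)\le\eta(a,b)+\eta(a',b).\tag{6}$$
Since $\partial_a\partial_b\eta=2ab/(a+b)^3\ge0$, we also have
$$\eta(a,b')+\eta(a',b)\le\eta(a,b)+\eta(a',b')\quad\text{whenever }a\ge a',\ b\ge b'.\tag{7}$$

### A.2 Uniqueness of the biases

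**Lemma 1.** *All factorial codes of a source have the same multiset of biases.*

*Proof.* Take a factorial code with $n$ non-constant units, so that $|\mathbb X|=2^n$. Order the numbers $c_i=\log((1-p_i)/p_i)$ as $0\le c_1\le\dots\le c_n$. The multiset of their $2^n$ subset sums equals the multiset
$$\big\{\log\big(\max\nolimits_{x'}P_X(x')/P_X(x)\big):x\in\mathbb X\big\},$$
which depends only on the source. After removing the $2^j$ subset sums of $c_1,\dots,c_j$, the smallest remaining element is $c_{j+1}$. This determines the $c_i$ by induction. ∎

### A.3 Entropy against variance

Let $\kappa(t)=t-1+e^{-t}$ for $t\ge0$. This function is convex and increasing, with $\kappa(0)=0$. For $q\in(0,1)$, let $\Delta(q)=|\ln(q/(1-q))|$. The next lemma refines the classical inequality $g\ge0$ (see Topsøe, 2001).

**Lemma 2.** *For all $q\in(0,1)$,*
$$g(q)\ge\frac{q(1-q)\,\kappa(\Delta(q))}{3\ln2}.$$

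*Proof.* Write $\Delta=\Delta(q)$ and $x=|1-2q|=\tanh(\Delta/2)$, so that $4q(1-q)=1-x^2$. The Taylor series of the binary entropy is
$$h(q)=1-\sum_{k\ge1}c_kx^{2k},\qquad c_k=\frac1{2k(2k-1)\ln2},\qquad\sum_{k\ge1}c_k=1 .$$
Thus $h(q)=\sum_kc_k(1-x^{2k})$. Factoring out $1-x^2$ gives
$$g(q)=(1-x^2)\sum_{j\ge1}x^{2j}\sum_{k>j}c_k .$$
For $j\ge1$,
$$\ln2\sum_{k>j}c_k\ge\sum_{k>j}\frac1{(2k-1)(2k+1)}=\frac1{2(2j+1)}\ge\frac1{6(2j-1)} .$$
Since $\sum_{j\ge1}x^{2j}/(2j-1)=x\operatorname{artanh}x$, we obtain
$$g(q)\ge\frac{q(1-q)\,\Delta\tanh(\Delta/2)}{3\ln2}.$$
Finally, $\Delta\tanh(\Delta/2)\ge\kappa(\Delta)$ is equivalent to $2\Delta/(1+e^\Delta)\le1-e^{-\Delta}$, that is, to $\Delta\le\sinh\Delta$. ∎

### A.4 Entropy against rank

**Lemma 3.** *Let $W$ be a source with rank $J_W$ and information content $\imath_W$. For every integrable real random variable $S$,*
$$H(W\mid S)\le E\log J_W+\log\big(E|\imath_W-S|+2\big)+5 .$$

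*Proof.* Let $L=\lfloor\imath_W\rfloor$. Then $H(W\mid S)\le H(W\mid L)+H(L\mid S)$.

**(a)** Given $L=l$, the variable $W$ has some number $N_l$ of possible values, and their probabilities differ by a factor of at most two. Each therefore has conditional probability at most $2/N_l$. Hence
$$\Pr\big(\log(N_l/J_W)>t\mid L=l\big)\le\min(1,2^{1-t}).$$
Integrating over $t\ge0$ gives
$$H(W\mid L)\le E\log N_L\le E\log J_W+1+\log e .$$

**(b)** The integer $K=L-\lfloor S\rfloor$ satisfies $E|K|\le\mu:=E|\imath_W-S|+1$. Compare its law with the law proportional to $e^{-|k|/\mu}$, whose normalizing constant is at most $1+2\mu$. Non-negativity of relative entropy gives
$$H(L\mid S)\le H(K)\le\log e+\log(1+2\mu)\le\log e+1+\log(\mu+1).$$

Adding the two bounds proves the claim, since $2+2\log e<5$. ∎

## Appendix B. Proofs

### B.1 Proof of Proposition 1

**(a)** For $t\in(0,1)$, let $Y^t$ be the binary code with $Y_i^t=\mathbf 1\{Y_i>t\}$, so that $Y_i=\int_0^1Y_i^t\,dt$. Write $\Pi_iZ=Z-E(Z\mid Y_{-i})$. By Jensen's inequality, and because $Y^t_{-i}$ is a function of $Y_{-i}$,
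$$E(\Pi_iY_i)^2\le\int_0^1E(\Pi_iY_i^t)^2\,dt\le\int_0^1E\big(Y_i^t-E(Y_i^t\mid Y_{-i}^t)\big)^2\,dt .\tag{8}$$
Hence $V(Y)\le\int_0^1V(Y^t)\,dt$. There are finitely many binary codes, so one of them maximizes $V$.

**(b)** Let $Y$ be any maximizer, with law $P$. Equality holds in (8) for every $i$, so $\Pi_iY_i^t$ is the same random variable for almost all $t$.

Call two words $u,w$ an *$i$-pair* if they differ only in coordinate $i$, say with $u_i<w_i$. The values of $\Pi_iY_i^t$ at $w$ and at $u$ differ by $\mathbf 1\{u_i\le t<w_i\}$. This must be constant for almost all $t$, which forces $u_i=0$ and $w_i=1$. Thus each word belongs to at most one $i$-pair, and $V(Y)$ is the sum of $\eta(P(u),P(w))$ over all $i$ and all $i$-pairs.

**(c)** Suppose that a non-constant unit $j$ takes a value $c\in(0,1)$. Let $A$ be the set of words with $u_j=c$. No word of $A$ belongs to a $j$-pair, and no pair has exactly one member in $A$.

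Define a binary code $Y'$ by replacing all entries in $(0,1)$ by zero, and then adding a fixed vector $z$ modulo 2 to the words that came from $A$. Choose $z$ so that some $u^0\in A$ and some word $w^0\notin A$ are sent to the two ends of an edge in direction $j$.

Every $i$-pair is sent onto an edge in direction $i$. For a given edge, let $a$ and $b$ be the masses brought to its two ends by the pairs sent onto it. By (6), $\eta(a,b)$ is at least the sum of the terms of those pairs. The masses of the two ends under $Y'$ are at least $a$ and $b$.

On the edge joining the images of $u^0$ and $w^0$, the first mass is at least $a+P(u^0)$ and the second is positive. The term of this edge is therefore strictly greater than $\eta(a,b)$. By (2), $V(Y')>V(Y)$, a contradiction. ∎

### B.2 Proof of Proposition 2

**(a)** We have $T_\gamma\le V$, with equality for factorial codes. By Proposition 1, it suffices to bound $V$ over binary codes.

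Let $a_1\ge a_2\ge a_3\ge a_4$ be the pattern probabilities, padded with zeros if necessary, and write $\eta_{jk}=\eta(a_j,a_k)$. In a product law on two bits, a most probable and a least probable word lie at opposite corners. The factorial code thus has value
$$F=\eta_{12}+\eta_{13}+\eta_{24}+\eta_{34}.$$

For any binary code, let $A$ be the set of patterns whose words have an even number of ones. Every edge joins an even word to an odd word. By (2) and the second inequality in (6),
$$V(Y)\le\sum_{j\in A,\ k\notin A}\eta_{jk}.$$

If $|A|=2$, this is the sum of all six weights minus the weight of a perfect matching. By (7), the lightest matching is $\{14,23\}$, so the sum is at most $F$.

If $|A|\in\{1,3\}$, monotonicity bounds the sum by $\eta_{12}+\eta_{13}+\eta_{14}$. This is at most $F$, because $\eta_{14}\le a_4\le\eta_{24}+\eta_{34}$. In the remaining cases the sum is zero.

**(b)** Let $p=1/10$ and $q=9/10$. Every factorial code has value $2pq+\varepsilon-\varepsilon^2$. For the proposed code,
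$$\operatorname{Var}(Y_1)=\operatorname{Var}(Y_2)=(p+q\varepsilon)\,q(1-\varepsilon),\qquad\operatorname{Cov}(Y_1,Y_2)=q^2\varepsilon(1-\varepsilon).$$
The variances sum to $2pq+1.44\,\varepsilon-1.62\,\varepsilon^2$. Regression on a single bit is linear, so
$$R(Y)=\frac{2\operatorname{Cov}(Y_1,Y_2)^2}{\operatorname{Var}(Y_1)}\le\frac{2q^3\varepsilon^2}{p}=14.58\,\varepsilon^2 .$$
By (1), $T_\gamma(Y)$ exceeds the factorial value by at least
$$0.44\,\varepsilon-0.62\,\varepsilon^2-14.58(1+\gamma)\varepsilon^2\;\ge\;\varepsilon\big(0.44-16(1+\gamma)\varepsilon\big)\;>\;0 .$$
∎

### B.3 Proof of Proposition 3

Let $n=2^{22}$ and $p=2^{-11}$, so that $np=2^{11}$ and $np^2=1$. Let $Q$ be the law of $n$ independent bits with mean $p$. The unit vectors $e_1,\dots,e_n$ have total mass $w=np(1-p)^{n-1}$ under $Q$. List the other $M=2^n-n$ binary vectors as $z_1,\dots,z_M$, and put
$$s_j=1-\sum_{l\le j}Q(z_l),\qquad\pi_j=\frac{Q(z_j)}{s_{j-1}}=1-\frac{s_j}{s_{j-1}}\in(0,1).$$
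Here $s_0=1$ and $s_M=w$.

The source consists of $22+M\ge n$ independent bits. The first 22 are fair and are read as a uniform index $U\in\{1,\dots,n\}$. The others, $W_1,\dots,W_M$, have means $\pi_1,\dots,\pi_M$.

Set $Y=z_j$ if $j$ is the first index with $W_j=1$, and set $Y=e_U$ if there is no such index. Then
$$\Pr(Y=z_j)=s_{j-1}\pi_j=Q(z_j),\qquad\Pr(Y=e_u)=w/n=Q(e_u).$$
So $Y$ has law $Q$. Its units are independent, and for every $\gamma$,
$$T_\gamma(Y)=np(1-p)=np-1 .$$

By Lemma 1, every factorial code has value $22/4+\sum_j\pi_j(1-\pi_j)$. Using $t\le-\ln(1-t)$, and $-\ln(1-p)\le p+p^2$, we get
$$\sum_j\pi_j\le-\sum_j\ln(1-\pi_j)=-\ln w\le-11\ln2+np+1 .$$
The factorial value is therefore at most $np+6.5-11\ln2<np-1.1$. ∎

### B.4 Proof of Proposition 4

**(a) Entropy and rank.** Lemma 3, applied to $W=X$ and the constant $S=H(X)$, gives $H(X)\le E\log J+\Lambda$.

**(b) The value of the rank code.** Let $a_1\ge a_2\ge\cdots$ be the pattern probabilities, followed by zeros. Let $s(j)$ be the number of ones in the binary expansion of $j$. The word of rank $j$ has $s(j-1)$ neighbors of smaller rank, and each has probability at least $a_j$. By (2),
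$$4V(Y^{\mathrm{rk}})\ge2\sum_ja_j\,s(j-1).$$

Let $A(k)=\sum_{j=0}^{k-1}s(j)$. Separating even and odd $j$ gives
$$A(k)=A(\lceil k/2\rceil)+A(\lfloor k/2\rfloor)+\lfloor k/2\rfloor .$$
Since $A(1)=0$ and $\binom{k}{\lfloor k/2\rfloor}\le2^{k-1}\le4^{\lfloor k/2\rfloor}$, induction shows that $4^{A(k)}\ge k!$. Summation by parts now yields
$$\sum_ja_j\big(2s(j-1)-\log j\big)=\sum_k(a_k-a_{k+1})\big(2A(k)-\log k!\big)\ge0 .$$
Hence $4V(Y^{\mathrm{rk}})\ge E\log J$.

**(c) The upper bound.** By Proposition 1, it suffices to consider a binary code $Y$. Let $P$ be its law, and put
$$S=\log\frac1{P(Y)}+N,$$
where $N$ is independent of $Y$ and has the Laplace density $e^{-|t|/9}/18$.

Fix $i$ and a value $u$ of $Y_{-i}$, and let $q=\Pr(Y_i=1\mid Y_{-i}=u)$. We claim that
$$I(Y_i;S\mid Y_{-i}=u)\le g(q).\tag{9}$$
Both sides vanish if $q\in\{0,1\}$. Otherwise, let $\nu_0$ and $\nu_1$ be the laws of $S$ given $Y_{-i}=u$ and $Y_i=0$ or $1$. These are Laplace laws of scale 9 whose centers differ by $\Delta(q)/\ln2$.

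Two Laplace laws of scale $b$ with centers at distance $d$ have relative entropy $\kappa(d/b)/\ln2$ bits, in either direction. By convexity of relative entropy in its second argument,
$$I(Y_i;S\mid Y_{-i}=u)\le q(1-q)\big(\mathrm{KL}(\nu_0\|\nu_1)+\mathrm{KL}(\nu_1\|\nu_0)\big)=\frac{2q(1-q)}{\ln2}\,\kappa\Big(\frac{\Delta(q)}{9\ln2}\Big).$$
Now $9\ln2>6$, and $\kappa(t/6)\le\kappa(t)/6$ by convexity. So Lemma 2 gives (9).

By (9), $H(Y_i\mid Y_{-i}=u,S)\ge h(q)-g(q)=4q(1-q)$. Average over $u$, sum over $i$, and use the chain rule:
$$4V(Y)\le\sum_iH(Y_i\mid Y_{-i},S)\le\sum_iH(Y_i\mid Y_1,\dots,Y_{i-1},S)=H(Y\mid S).$$
Since $E|N|=9$, Lemma 3 bounds the right side by $E\log J_Y+\log11+5<E\log J_Y+9$, where $J_Y$ is the rank of $Y$.

The $j$ most probable patterns are sent to at most $j$ words, so $\Pr(J_Y\le j)\ge\Pr(J\le j)$ for every $j$. Therefore $E\log J_Y\le E\log J$, which proves the upper bound.

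**(d) The penalty of the rank code.** Let unit $i\ge1$ be the digit of weight $2^{i-1}$. It equals one only if $J>2^{i-1}$, which implies $\imath>i-1$. Bound its variance by $1/4$ if $i\le H(X)+2$, and by $\Pr(\imath>i-1)$ otherwise. This gives
$$\sum_i\operatorname{Var}(Y_i^{\mathrm{rk}})\le\frac{H(X)+2}4+E(\imath-H(X))_+=\frac{H(X)+2}4+\frac D2 .$$
Subtracting $V(Y^{\mathrm{rk}})\ge(H(X)-\Lambda)/4$ and using (1) completes the proof. ∎

### B.5 Proof of Proposition 5

Remove constant units, and complement the others where necessary, so that $q_i=EY_i\in(0,1/2]$. Let $P$ be the law of $Y$ and $Q$ the product of its marginals. Put
$$\tau=\mathrm{TC}(Y)=\mathrm{KL}(P\|Q),\qquad G=\sum_ig(q_i).$$
By (1),
$$G\le\sum_iH(Y_i)-4V(Y)=\tau+H(Y)-4V(Y)\le\tau+\delta.\tag{10}$$

The mean absolute deviation $d(Z)=E|Z-EZ|$ is a seminorm, and $D=d(\imath)$. We bound $d$ on each term of the decomposition
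$$\imath=\log\frac{P(Y)}{P_X(X)}-\log\frac{P(Y)}{Q(Y)}+\log\frac1{Q(Y)} .$$

**(a)** The first term is non-negative. Its mean is $H(X\mid Y)$, which is at most $\delta$ by (3). Its deviation is therefore at most $2\delta$.

**(b)** The variable $L=\log(P(Y)/Q(Y))$ has mean $\tau$. Its negative part satisfies $EL_-\le E(Q(Y)/P(Y))\le1$. Hence
$$d(L)=2E(\tau-L)_+\le2\tau+2 .$$

**(c)** The third term equals a constant plus $Z/\ln2$, where
$$Z=\sum_i\Delta(q_i)(Y_i-q_i).$$
Since $E_PZ=0$, its deviation is $2E_PZ_-/\ln2$. Under $Q$ the units are independent. Using $\ln(1+t)\le t$, then Lemma 2 and $1-q_i\ge1/2$, we get
$$\ln E_Qe^{-Z}\le\sum_iq_i\,\kappa(\Delta(q_i))\le6G\ln2 .$$
Thus $E_Qe^{Z_-}\le1+2^{6G}\le2^{6G+1}$. The Donsker–Varadhan inequality gives
$$E_PZ_-\le\tau\ln2+\ln E_Qe^{Z_-}\le(\tau+6G+1)\ln2 .$$
By (10), the deviation of the third term is at most $14\tau+12\delta+2$.

Adding the three bounds proves (5).

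A maximizer is quasi-binary by Proposition 1, and has $\delta\le\Lambda$ by Proposition 4. The first assertion about maximizers now follows from (3). The second follows from (5), because $14\Lambda+4\le16\Lambda$. ∎

### B.6 Proof of Proposition 6

**(a)** After rescaling $\gamma$, we may assume that $\varphi=h$. Given $Y$, draw a bit $B_i$ with mean $Y_i$. Then
$$E\big(h(\hat Y_i)-h(Y_i)\big)=I(B_i;Y_i\mid Y_{-i}).$$
Consequently,
$$V_h(Y)-\gamma R(Y)\le\sum_iI(B_i;Y_i\mid Y_{-i})\le\sum_iH(Y_i\mid Y_{-i})\le H(Y)\le H(X).$$
Factorial codes attain equality throughout.

Conversely, suppose that equality holds throughout. The last equality makes $Y$ invertible. The one before it says that $\mathrm{DTC}(Y)=0$, so the units are independent. The second equality then gives $I(B_i;Y_i)=H(Y_i)$ for each $i$, so $Y_i$ is a function of $B_i$. A value $c\in(0,1)$ of $Y_i$ is compatible with both outcomes of $B_i$, and hence forces $Y_i\equiv c$. Thus $Y$ is factorial.

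**(b)** The ratio $\varphi/h$ is positive and not constant on $(0,1/2]$. We can therefore choose $p,r\in(0,1/2]$ and $\rho>0$ with
$$\rho\,\varphi(r)>\varphi(p),\qquad\rho\,h(r)<h(p).$$
Fix $s$ and $t$ with $\rho h(r)<s<t<h(p)$. Let $X'$ consist of $n$ independent bits with mean $p$. Let $Q$ be the law of $k=\lfloor\rho n\rfloor$ independent bits with mean $r$.

Call a pattern of $X'$ *light* if its probability is at most $2^{-tn}$. Call a word *heavy* if its $Q$-probability is at least $2^{-sn}$. By the law of large numbers, the light patterns and the heavy words each have total probability $1-o(1)$. There are at most $2^{sn}$ heavy words.

Assign light patterns to heavy words one at a time, never letting the mass assigned to a word exceed its $Q$-probability. When no further assignment is possible, either all light patterns have been placed or every heavy word is filled to within $2^{-tn}$. In both cases the mass placed is $1-o(1)$. Assign the remaining patterns arbitrarily. The resulting binary code $Y$ has a law $P$ with $\|P-Q\|_1=o(1)$.

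Write $(u,b)$ for the word with $Y_{-i}=u$ and $Y_i=b$. Since $(1-r)Q(u,1)=rQ(u,0)$,
$$E|\hat Y_i-r|=\sum_u\big|(1-r)P(u,1)-rP(u,0)\big|\le\|P-Q\|_1$$
for every $i$. Hence $R(Y)=o(n)$. Uniform continuity of $\varphi$ then gives
$$V_\varphi(Y)-\gamma R(Y)=n\rho\,\varphi(r)+o(n)>n\varphi(p)+1$$
for large $n$.

Finally, obtain $X$ by appending to $X'$ a further $k$ independent bits, with a mean $\varepsilon>0$ so small that $k\varphi(\varepsilon)<1$. Pad $Y$ to $m=n+k$ units. By Lemma 1 and the symmetry of $\varphi$, every factorial code of $X$ has value $n\varphi(p)+k\varphi(\varepsilon)$, which is smaller than that of $Y$. ∎
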